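# HOW MANY INCREMENTAL SCHEMES GENERATE THE UNDOMINATED ALLOCATIONS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A separable concave return is to be maximized subject to one linear constraint whose coefficients are positive integers not exceeding Δ. We ask how many incremental allocation schemes are needed to generate, up to ties, all the undominated allocations. The worst-case number is $\Delta^{\Theta(\log\Delta)}$, and the upper bound does not depend on the number of variables. There are also problems, with ranges of budgets, on which $\Delta^{o(\log\Delta)}$ schemes find an optimum for only a fraction $\Delta^{-1+o(1)}$ of the budgets. Marginal analysis alone does essentially as well.

## 1. Introduction

An incremental scheme adds one unit at a time and never takes a unit back. Fox [9] showed that, for concave increasing returns, the scheme given by marginal analysis generates only undominated allocations. With equal unit costs it finds an optimum for every budget. With unequal costs it may miss some, and the complete family is usually found by dynamic programming, as in Kettelle [11].

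We ask how many schemes are needed to miss nothing. Let $W(\Delta)$ be the worst-case number for concave returns and integer unit costs at most $\Delta$. We prove

$$\Delta^{(1/2-o(1))\log\Delta}\ \le\ W(\Delta)\ \le\ \Delta^{(10+o(1))\log\Delta},$$

where logarithms are to the base 2. We do not determine the best constant in the exponent.

The question does not seem to have been treated before, but known proximity theorems imply an upper bound. Some optimum differs from the allocation of marginal analysis in $O(\Delta)$ units; see Eisenbrand and Weismantel [7] and Polak, Rohwedder and Węgrzycki [13]. Merging variables of equal cost and using one scheme for each possible difference gives $W(\Delta)\le 2^{O(\Delta)}$. The finer estimates of Chen, Lian, Mao and Zhang [3] reduce the exponent in this count to a fractional power of $\Delta$. Our exponent is of order $\log^2\Delta$, and this order is exact.

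Two other results are related. Ligthart [12] shows that the optimal return is concave along progressions of budgets with a suitable difference $2^{O(\Delta)}$. Disser, Klimm, Megow and Stiller [5] show that one ordering of the items of a knapsack, with skipping of items that do not fit, can secure half the optimum at every capacity.

## 2. Problem

For each budget $M=0,1,2,\ldots$ consider

$$(*)\qquad \max\{\phi(x): C(x)\le M\},\qquad \phi(x)=\sum_{j=1}^n\phi_j(x_j),\qquad C(x)=\sum_{j=1}^n c_jx_j .$$

The allocation $x$ is a vector of nonnegative integers, and $c_j\in\{1,\ldots,\Delta\}$. Each $\phi_j$ is strictly increasing and concave, the latter meaning that its first differences are nonincreasing. We take $\phi_j(0)=0$. An allocation is *undominated* if no other is at least as good in both cost and return and better in one of them.

A *scheme* is a sequence of allocations that starts at 0 and increases by a unit vector at each step. It *solves* $M$ if one of its members is optimal for $(*)$. Then $W(\Delta)$ is the least $s$ such that, for every problem of this form with any $n$, some $s$ schemes together solve all budgets. Equivalently, for each undominated allocation they contain one with the same cost and return.

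We order allocations coordinatewise. Any chain can be filled out to a scheme. An *antichain* is a family of pairwise incomparable allocations.

Call the $k$th unit of variable $j$ an *item*. It has cost $c_j$ and return $\phi_j(k)-\phi_j(k-1)$. We identify $x$ with the set consisting of the first $x_j$ items of each variable $j$, and extend $C$ and $\phi$ additively to all finite sets of items. The order on allocations is then inclusion.

To break ties, list the items as $e_1,e_2,\ldots$, keeping those of each variable in their natural order. Among the item sets of cost at most $M$, select the one with largest return, then smallest cost, then largest $\sum_{e_i\in x}2^{-i}$. Call it $x(M)$. A set that is not an allocation is improved under this rule by substituting earlier items of the same variables. Hence $x(M)$ exists and is an undominated allocation.

## 3. Procedure

The following procedure distributes the $x(M)$ among chains as they are computed. It is on-line chain partitioning, due to Felsner [8], in the form given by Agarwal and Garg [1].

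1. Set $M=0$, and let $F_1,F_2,\ldots$ be empty families of chains.
2. Compute $x=x(M)$. If it has occurred before, go to step 5.
3. Find the least $i$ such that $F_i$ has a chain whose last member is $\le x$, or has fewer than $i$ chains. Append $x$ to such a chain if there is one. Otherwise begin a new chain in $F_i$ with $x$.
4. If $i>1$, interchange the chains of $F_{i-1}$ with those chains of $F_i$ that did not receive $x$.
5. Increase $M$ by 1 and return to step 2.

Corollary 1 bounds the number of chains begun.

## 4. Variant

One may follow a scheme until its next unit no longer fits, and then spend the remainder of the budget in the best possible way. If this yields an optimum, we say that the scheme *solves $M$ after topping up*. This is at least as good as skipping the units that do not fit. Corollary 2 shows that $\Delta^{\Omega(\log\Delta)}$ schemes may still be needed.

## 5. Lagrangian Analysis

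We bound the size of an antichain among the $x(M)$. The idea is that some member of a large antichain accepts and rejects items of equal cost at many well-separated levels of return per unit cost. A pigeonhole argument then improves that member.

Let $h$ be the least positive integer with $2^h>h\Delta+1$, and put

$$P=h\Delta+1,\qquad L=18\Delta^3,\qquad R=P\lceil\log P\rceil,\qquad Q=(2L)^3R .$$

Thus $h=(1+o(1))\log\Delta$ and $Q=\Delta^{10+o(1)}$.

In Lemmas 1–3 we fix a finite set of items with costs in $\{1,\ldots,\Delta\}$ and distinct *ratios* $\rho(e)=\phi(e)/C(e)$. A subset is *sharp* if every other subset of the same cost has smaller return.

The set $G(\lambda)=\{e:\rho(e)>\lambda\}$ maximizes the Lagrangian $\phi-\lambda C$, and it gains one item at a time as $\lambda$ falls. So we can give each sharp set $x$ a *price* $\lambda(x)$ with

$$0\le C(x)-C(G(\lambda(x)))<\Delta .$$

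An open interval of choices is available for each $x$. We take the prices distinct from each other and from all ratios.

**Lemma 1.** Let $x$ and $y$ be sharp, and let $G=G(\lambda(x))$.

(a) If $E$ is a set of items and $C(x\cap E)=C(y\cap E)$, then $x\cap E=y\cap E$.

(b) If $e\in x$, $C(f)=C(e)$ and $\rho(f)>\rho(e)$, then $f\in x$.

(c) Both $C(x\setminus G)$ and $C(G\setminus x)$ are less than $\Delta^2$.

**Proof.** For (a), interchange the parts of $x$ and $y$ in $E$. This preserves both costs and the sum of the returns. If the parts differed, sharpness would make both returns fall. For (b), if $f\notin x$, substituting $f$ for $e$ improves $x$.

For (c), suppose that $x\setminus G$ and $G\setminus x$ each contain at least $\Delta$ items. Take $\Delta$ from each. Write the partial sums of their costs as $0=\alpha_0<\cdots<\alpha_\Delta$ and $0=\beta_0<\cdots<\beta_\Delta$, named so that $\alpha_\Delta\le\beta_\Delta$. Let $\beta_{j(i)}$ be the first $\beta_j$ not less than $\alpha_i$. The $\Delta+1$ differences $\beta_{j(i)}-\alpha_i$ lie in $\{0,\ldots,\Delta-1\}$, so two agree.

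Hence $x\setminus G$ and $G\setminus x$ have nonempty subsets of equal cost. The ratios in the first are below $\lambda(x)$ and those in the second are above it, so exchanging them improves $x$. It follows that one of $x\setminus G$ and $G\setminus x$ costs at most $\Delta(\Delta-1)$. Their costs differ by less than $\Delta$. ||

Part (c) is the proximity bound of [7] and [13].

Call an interval of real numbers *mixed for $x$* if it contains the ratios of two items of equal cost, exactly one of which belongs to $x$.

**Lemma 2.** Let $X$ be an antichain of at least $L$ sharp sets, with prices in an interval $I$. There are a point $p\in I$ and a family $X'\subseteq X$ with $|X'|\ge |X|/L$ such that one component of $I\setminus\{p\}$ contains all the prices of $X'$, and the other is mixed for every member of $X'$.

**Proof.** For each cost, mark the largest and the smallest ratio in $I$ of an item of that cost, if there is one. Deleting the marks cuts $I$ into at most $2\Delta+1$ intervals. Let $I^*$ be one containing the most prices of $X$, and let $E$ be the set of items with ratios outside $I^*$.

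The set $G(\lambda)\cap E$ is the same for all $\lambda\in I^*$. By Lemma 1(c), $C(x\cap E)$ therefore takes fewer than $2\Delta^2$ values on the members of $X$ with prices in $I^*$. By Lemma 1(a), there is a family $X^*$ of at least $|X|/(6\Delta^3)\ge3$ such members that all agree on $E$.

Choose $p\in I^*$, neither a price nor a ratio, with at least a third of the prices of $X^*$ on each side. Let $I^+$ and $I^-$ be the parts of $I$ above and below $p$. Let $X^+$ and $X^-$ be the members of $X^*$ with prices in these parts. Each has at least $|X|/L$ members.

Take $x\in X^+$ and $y\in X^-$. Since $X$ is an antichain, there is an item $e\in x\setminus y$. Since $x$ and $y$ agree on $E$, we have $\rho(e)\in I^*$.

Suppose $\rho(e)<p$. Among the items of cost $C(e)$, let $f$ have the smallest ratio in $I$. That ratio is marked, so $f\in E$ and $\rho(f)<\rho(e)$. Lemma 1(b) gives $f\notin y$, and hence $f\notin x$. The pair $e,f$ shows that $I^-$ is mixed for $x$.

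Suppose $\rho(e)>p$. Take instead the item $f$ of cost $C(e)$ with the largest ratio in $I$. Then $f\in E$ and $f\in x$, so $f\in y$. Thus $I^+$ is mixed for $y$.

One of these conclusions holds for every pair $x,y$. Therefore either $I^-$ is mixed for all of $X^+$, or $I^+$ is mixed for all of $X^-$. ||

We next control the relative positions of the mixed intervals. Call a finite family of disjoint intervals $\{J_i\}$ *separated* if the following holds. For every nonzero integer vector $u$ with $\sum u_i=0$ and $\sum|u_i|<P$, there is a set $T$ of indices such that

$$\sum_{i\in T}u_i=0,\qquad \sum_{i\in T}u_it_i\ne0\quad\text{for all choices of } t_i\in J_i. \tag{1}$$

**Lemma 3.** Let $X$ be an antichain of at least $Q^k$ sharp sets, with prices in an interval $I$. For some $x\in X$ there is a separated family of $k$ subintervals of $I$, all mixed for $x$.

**Proof.** We use induction on $k$. For $k=0$ take the empty family. Let $k\ge1$.

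Apply Lemma 2, and call the dividing point $b$. We get a family $X_0$ with prices in an interval $I_0$ on one side of $b$, and an interval $J_0$ on the other side that is mixed for all of $X_0$.

Now carry out at most $k$ rounds. In round $i$, apply Lemma 2 to $X_{i-1}$ and $I_{i-1}$. This gives a point $p$, a family $X'$ with prices in a component $I'$, and the other component $J_i$, which is mixed for all of $X'$. Put $d=|p-b|>0$ and

$$Z=\{t\in I': d/P\le|t-b|\le Pd\}.$$

Both $Z$ and $I'\setminus Z$ are intervals. If at least half the members of $X'$ have prices in $I'\setminus Z$, let them form $X_i$, put $I_i=I'\setminus Z$, and call the round completed.

Otherwise we stop. Since $I'$ lies on one side of $p$, distances from $b$ vary within $Z$ by a factor of at most $P$. Also $(1+1/P)^R\ge P$. So $Z$ can be cut into at most $R$ intervals, each of length at most $1/P$ times its distance from $b$. Let $K$ be one containing the most prices of $X'$, and let $Y$ be the members of $X'$ with prices in $K$. Write $\delta>0$ for the distance from $b$ to $K$.

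After $i$ completed rounds, $|X_i|\ge Q^k/(2L)^{i+1}$. This is at least $L$ for $i\le k$, so every use of Lemma 2 was legitimate. Let $r$ be the number of completed rounds, and put $r'=\max(r,1)$. If $r<k$, then

$$|Y|\ \ge\ \frac{Q^k}{(2L)^{r+2}R}\ \ge\ Q^{k-r'} .$$

By induction there are $x\in Y$ and a separated family $\mathcal F$ of $k-r'$ subintervals of $K$, mixed for $x$. If $r=k$, take any $x\in X_k$ and let $\mathcal F$ be empty. In that case references to $K$ below are to be omitted.

Adjoin to $\mathcal F$ the interval $J_0$ if $r=0$, and the intervals $J_1,\ldots,J_r$ if $r\ge1$. We now have $k$ disjoint intervals mixed for $x$, and it remains to verify (1).

Let $u$ be given, and let $w$ be the sum of its entries on $\mathcal F$. If $u$ is nonzero on $\mathcal F$ and $w=0$, take $T$ from the separation of $\mathcal F$. So assume that $u$ vanishes on $\mathcal F$ or that $w\ne0$. We take $T$ to be the set of all indices. Since $\sum u_i=0$, the sum $\sum u_it_i$ does not depend on the choice of origin.

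*Case $r=0$.* Here $u_0\neq0$. Put the origin in $K$. Since $b$ lies between $J_0$ and $K$, we have $|u_0t_0|\ge\delta$. Every other $|t_i|$ is at most $\delta/P$, so the other terms total less than $\delta$ in absolute value.

*Case $r\ge1$.* Put the origin at $b$, and orient the line so that $I_0$ is positive. By the definition of $Z$, of any two of the sets $J_1,\ldots,J_r,K$, every point of one is at least $P$ times every point of the other. Consider the farthest of these sets that carries a nonzero entry of $u$.

If it is $J_i$, then $|u_it_i|\ge t_i$, while the other terms total less than $P(t_i/P)$ in absolute value. If it is $K$, then $w\neq0$. In this event $t_i$ is within $\delta/P$ of $\delta$ for the intervals of $\mathcal F$, and within $\delta/P$ of 0 for the other intervals with $u_i\ne0$. Hence $\sum u_it_i$ differs from $w\delta$ by less than $\delta$.

In every case the sum is nonzero. ||

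**Theorem 1.** For every problem of Section 2, fewer than $Q^h$ schemes contain all the allocations $x(M)$. Hence $W(\Delta)\le\Delta^{(10+o(1))\log\Delta}$.

**Proof.** Suppose that $Q^h$ of the $x(M)$ form an antichain. Keep only the finitely many items that they use. Add $\varepsilon2^{-i}$ to the return of item $e_i$. For small $\varepsilon>0$, the tie-breaking rule makes every member of the antichain sharp. A further small perturbation makes the ratios distinct and preserves sharpness.

Lemma 3, with $I$ the whole line, gives a sharp set $x$ and a separated family $J_1,\ldots,J_h$ of intervals mixed for $x$. In each $J_i$ choose two items of equal cost $d_i$, one in $x$ and one not.

Since $2^h>h\Delta+1$, two different subsets of $\{1,\ldots,h\}$ give the same sum of the $d_i$. Subtracting them yields a nonzero vector $u$ with

$$u_i\in\{0,d_i,-d_i\},\qquad \sum u_i=0,\qquad \sum|u_i|<P .$$

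Take $T$ as in (1). By continuity, $\sum_{i\in T}u_it_i$ has constant sign on the product of the intervals. Replacing $u$ by $-u$ if necessary, we may suppose it positive.

For $i\in T$, add to $x$ the absent item of $J_i$ if $u_i>0$, and remove the present item if $u_i<0$. The cost changes by $\sum_{i\in T}u_i=0$. The return changes by $\sum_{i\in T}u_it_i>0$, where $t_i$ is the ratio of the item moved. This contradicts the sharpness of $x$.

So the largest antichain among the $x(M)$ has some size $w<Q^h$. By Dilworth's theorem [4], a partially ordered set, finite or infinite, whose antichains have at most $w$ members is a union of $w$ chains. ||

The comparison of subset sums in this proof is the device used by Eisenbrand and Shmonin [6] to bound the support of solutions of integer linear programs. There, units of the same variable are interchangeable. Here their returns differ, and Lemma 3 supplies the sign of the exchange.

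**Corollary 1.** For a problem of Section 2, the procedure of Section 3 begins at most $Q^{2h}=\Delta^{O(\log\Delta)}$ chains, however long it runs.

**Proof.** We claim that each $F_i$ always has at most $i$ chains, whose last members are pairwise incomparable. A new $x$ costs more than all its predecessors, so it lies below none of them. If step 3 selects $i>1$, then $F_{i-1}$ has exactly $i-1$ chains, and none of their last members lies below $x$. After step 4, therefore, $F_i$ has $i$ pairwise incomparable last members, and $F_{i-1}$ has at most $i-1$. The case $i=1$ is clear, and the claim follows. By Theorem 1, only indices $i<Q^h$ are selected. ||

## 6. A Problem Requiring Many Schemes

Let $\Delta=2^q$ with $q\ge1$. We arrange that near each of many prices there is a supply of items of cost $\Delta$. The optimum must then correct the residue of the budget modulo $\Delta$ as cheaply as possible, as in Gomory's group problem [10]. Each binary digit will be corrected by its own item. The use of nested scales resembles Carstensen's construction [2] for parametric shortest paths.

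For each *level* $l=0,\ldots,q-1$, let $A_l$ be the set of odd positive integers less than $2^{q-l}$. Thus $|A_l|=2^{q-1-l}$. A *word* of length $l$ is a sequence $w=(a_0,\ldots,a_{l-1})$ with $a_i\in A_i$. Words of length $q$ are *full*, and there are $N=2^{q(q-1)/2}$ of them. Put

$$B=8\Delta^2,\qquad t(w)=\sum_{i<l}2a_iB^{-i}<2\Delta .$$

We specify an item by its cost and a *position* $\tau(e)$. Its return is $C(e)(B-\tau(e))$. There are three kinds of item.

- *Labels.* For each word $w$ of length $l<q$ and each $b\in A_l$, there is an item $e(w,b)$ of level $l$. It has cost $2^lb$ and position $t(w)+(b+\Delta^2/b)B^{-l}$.
- *Fillers.* Let $m$ be the total cost of all labels. For each full word $a$ there are $m$ items of cost $\Delta$ and position $t(a)$.
- *Tail items.* For each $j\in\{1,\ldots,\Delta\}$ and $i\ge1$ there is an item of cost $j$ and position $B-2^{-i}$.

Labels and fillers have positions below $4\Delta^2$, and all returns are positive. Take $n=\Delta$ and $c_j=j$. Let the first differences of $\phi_j$ be the returns of the items of cost $j$, in nonincreasing order. This is a problem of the form in Section 2, and we call it $\Pi_q$.

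For a full word $a$, let $G_a$ be the set of items with positions less than $t(a)$. Write $e_l(a)=e((a_0,\ldots,a_{l-1}),a_l)$. For a set $S$ of levels and $1\le k\le m$, put

$$M(a,S,k)=C(G_a)+\sum_{l\in S}C(e_l(a))+k\Delta .$$

**Lemma 4.** (a) The optimal item sets for the budget $M(a,S,k)$ are exactly those consisting of $G_a$, the labels $e_l(a)$ with $l\in S$, and $k$ fillers of $a$.

(b) If a full word $a'$ first differs from $a$ at level $l$, none of these sets contains $e_l(a')$.

**Proof.** Put $\lambda=B-t(a)>4\Delta^2$. Define the *loss* of an item by

$$\pi(e)=|\phi(e)-\lambda C(e)|=C(e)\,|\tau(e)-t(a)|,$$

and extend $\pi$ additively. With $\oplus$ denoting symmetric difference, every finite item set $x$ satisfies

$$\phi(x)-\lambda C(x)=\phi(G_a)-\lambda C(G_a)-\pi(x\oplus G_a). \tag{2}$$

We first estimate the losses of labels. Put $\omega_l=(2/B)^l$. In any $t(w)$, the terms with index greater than $l$ total less than $B^{-l}/(2\Delta)$. Hence, if $w$ consists of the first $l$ letters of $a$, the label $e=e(w,b)$ satisfies

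$$C(e)(\tau(e)-t(a))=\omega_l\left[\Delta^2-a_l^2+(b-a_l)^2-b\eta\right], \tag{3}$$

where $0\le\eta<1/(2\Delta)$. Since $\Delta^2-a_l^2\ge3$ and $b\eta<1/2$, this is positive. So none of these labels is in $G_a$, and (b) will follow from (a).

If instead $w$ has length $l$ and first differs from $a$ at level $i<l$, then $|t(w)-t(a)|\ge3B^{-i}\ge3B^{1-l}$. The loss of $e(w,b)$ is then at least

$$(3B-\Delta^2-1)\,\omega_l\ \ge\ (\Delta^2+1)\,\omega_l .$$

Combining this with (3), and noting that $(b-a_l)^2\ge4$ when $b\ne a_l$, we obtain

$$\omega_l\le\pi(e_l(a))\le\Delta^2\omega_l,\qquad \pi(e)\ge\pi(e_l(a))+\omega_l \tag{4}$$

for every label $e\ne e_l(a)$ of level $l$. The choice of $B$ also gives

$$\Delta^2\sum_{i>l}\omega_i<\omega_l . \tag{5}$$

Let $D_S=\{e_l(a):l\in S\}$ and $M=M(a,S,k)$. The sets described in (a) all have cost $M$ and equal returns. Comparing an optimal set $x$ with one of them by means of (2), we find

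$$\lambda\,(M-C(x))+\pi(x\oplus G_a)\ \le\ \pi(D_S)\ <\ \Delta^2+1 . \tag{6}$$

Thus $C(x)=M$. Also $x$ contains no tail item, since a tail item has loss greater than $\lambda-1$.

Let $D$ be the set of labels in $x\oplus G_a$. Count the cost of such a label positively if it is in $x$, and negatively if it is in $G_a$. Since fillers cost $\Delta$, the signed total is congruent to $C(D_S)$ modulo $\Delta$.

Suppose $D\ne D_S$, and let $l$ be the lowest level at which they differ. Reducing the congruence modulo $2^{l+1}$ shows that their numbers of labels of level $l$ have the same parity. If $l\in S$, then $D$ contains a label of level $l$ other than $e_l(a)$. If $l\notin S$, then $D$ contains a label of level $l$ and $D_S$ does not.

In either case, by (4), the loss of $D$ at level $l$ exceeds that of $D_S$ by at least $\omega_l$. By (4) and (5), the loss of $D_S$ at all higher levels is less than $\omega_l$. So $\pi(D)>\pi(D_S)$, contrary to (6).

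Hence $D=D_S$. By (6), the other members of $x\oplus G_a$ have no loss, so they are fillers of $a$. There are $k$ of them because $C(x)=M$. ||

**Theorem 2.** At least $2^{q(q-1)/2}$ schemes are needed to solve all budgets of $\Pi_q$. Hence $W(\Delta)\ge\Delta^{(1/2-o(1))\log\Delta}$.

**Proof.** Let $S$ contain all levels. By Lemma 4, optimal allocations for the $N$ budgets $M(a,S,1)$ are pairwise incomparable, however they are chosen. For general $\Delta\ge2$ use $q=\lfloor\log\Delta\rfloor$. ||

Theorems 1 and 2 together give $W(\Delta)=\Delta^{\Theta(\log\Delta)}$.

**Corollary 2.** At least $2^{(q-1)(q-2)/2}/\Delta$ schemes are needed to solve all budgets of $\Pi_q$ after topping up.

**Proof.** There are $2^{(q-1)(q-2)/2}$ full words $a$ for which every $e_l(a)$ costs at least $\Delta/2$. Let $S$ contain all levels, and suppose a scheme solves $M(a,S,1)$ after topping up, for such a word. The remainder spent is less than $\Delta$. So the scheme has a member, contained in an optimum, that includes all the $e_i(a)$ except possibly the one at a single level $l(a)$.

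Consider two words served by this scheme with the same value $l$ of $l(a)$. If they first differed at another level, the corresponding members of the scheme would be incomparable by Lemma 4(b). So the words have different letters at level $l$. The scheme therefore serves at most $\sum_l|A_l|<\Delta$ of the words. ||

The difficulty is not confined to a few exceptional budgets. By Fox's Theorem 2, marginal analysis solves at least $\lfloor H/\Delta\rfloor$ of the budgets $1,\ldots,H$ in any problem of Section 2. In $\Pi_q$, further schemes help very little.

**Theorem 3.** Let $H$ be the total cost of the labels and fillers of $\Pi_q$. Any $s\ge2$ schemes together solve at most a fraction

$$\frac{3\cdot 9^{\sqrt{\log s}}}{\Delta}$$

of the budgets $1,\ldots,H$. In particular, the fraction is at most $\Delta^{-1+o(1)}$ when $s=\Delta^{o(\log\Delta)}$.

**Proof.** We have $H=Nm\Delta+m$. A set in Lemma 4(a) determines $a$ through its fillers of largest position, and then determines $S$ and $k$. So the $Nm\Delta$ budgets $M(a,S,k)$ are distinct. They lie in $\{1,\ldots,H\}$ and leave only $m\le H/\Delta$ other budgets there.

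Fix $S$ and a scheme. Consider the words $a$ for which the scheme solves some $M(a,S,k)$. By Lemma 4(b), no two of them first differ at a level in $S$. Each is therefore determined by its letters outside $S$, and there are at most $N/\prod_{l\in S}|A_l|$ of them.

It follows that $s$ schemes solve at most a fraction $(1+V)/\Delta$ of the budgets, where

$$V=\sum_S\min\Big\{1,\ s\Big/\prod_{l\in S}|A_l|\Big\}.$$

For $0<\theta\le1$ we have $\min\{1,y\}\le y^\theta$. Hence

$$V\le s^\theta\prod_{i=0}^{q-1}(1+2^{-\theta i})\le2s^\theta\exp\frac1{2^\theta-1}\le2s^\theta\exp\frac1{\theta\ln2}.$$

Take $\theta=1/\sqrt{\log s}$. Since $2\exp(1/\ln2)<9$, we get $V\le2\cdot9^{\sqrt{\log s}}$. ||

## 7. Nonconcave Objective Functions

Without concavity there is no bound, even for $n=2$ and $c_1=c_2=1$. Fix $k\ge1$ and let

$$\phi_1(y)=4ky+y^2,\qquad \phi_2(z)=8kz-2z^2\quad(0\le z\le2k).$$

Continue $\phi_2$ with first differences 2. Both functions are strictly increasing, so an optimum spends the whole budget. For $0\le i\le k$, the return on the line $y+z=k+i$ is a constant minus $(y-2i)^2$. The unique optima $(2i,k-i)$ form an antichain of size $k+1$.

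## 8. Nonlinear Constraint

Theorem 1 and Corollary 1 remain true for $C(x)=\sum c_j(x_j)$, provided that $c_j(0)=0$ and each $c_j$ is convex with first differences in $\{1,\ldots,\Delta\}$. Give the $k$th item of variable $j$ the cost $c_j(k)-c_j(k-1)$. Substituting earlier items neither lowers the return nor raises the cost, so $x(M)$ is still an allocation. Section 5 deals only with items and applies unchanged. Neither this argument nor Section 5 requires the concave functions $\phi_j$ to be increasing.

Integrality of the costs cannot be dropped. If $\phi(x)=C(x)=x_1+\sqrt2\,x_2$ and real budgets are allowed, every allocation is the unique optimum at its own cost. No finite number of schemes then suffices.

## 9. Application

In the flyaway-kit problem treated in [9], spare parts are packed so as to minimize the expected shortage cost

$$\sum_j b_j\,\mathrm E\max(\xi_j-x_j,0)$$

under a weight limit. Here $b_j>0$, and the demand $\xi_j$ for part $j$ is a nonnegative integer with finite mean. The $k$th spare of part $j$ has return $b_j\Pr(\xi_j\ge k)$, which is nonincreasing in $k$. A scheme is a loading list, prepared before the weight limit is known.

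If the unit weights are integers from 1 to $\Delta$, Theorem 1 and Section 8 give $\Delta^{O(\log\Delta)}$ lists such that, for every limit, an initial segment of one of them is an optimal kit. The bound does not depend on the number of parts or on the demand distributions.

Conversely, let $v_{j1}\ge v_{j2}\ge\cdots$ be the first differences of $\phi_j$ in $\Pi_q$. They are positive and summable. Setting $b_j=v_{j1}$ and $\Pr(\xi_j\ge k)=v_{jk}/v_{j1}$ makes $\Pi_q$ a flyaway-kit problem. So Theorems 2 and 3 and Corollary 2 hold for kits as well.
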